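# The price of layerwise Lipschitz certification: Θ(√d) for ℓ₁ and at most d^{|1/p−1/2|} for ℓ_p

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction of a neural network is certified against $\ell_p$ attacks when its margin exceeds the attack radius times the product of the $\ell_p$ operator norms of the layers. For $p=\infty$, and by recent results for $p=2$, suitably designed networks lose no radius through this certificate. We study the remaining norms. For inputs of dimension $d$, we show that MaxMin networks lose at most a factor $d^{|1/p-1/2|}$, whatever the data. For $p=1$ we prove a matching lower bound. There is a balanced distribution that can be classified without error at radius $d/8$, on which every network has certified accuracy at most $1/2+3\sqrt d/(4\rho)$ at radius $\rho$. This holds for any depth, any width, and any mixture of sorting and coordinatewise activations. The order $d^{1/p-1/2}$ is also tight for all $1\le p\le2$ when the layer norms are bounded by interpolation. Finally, we identify the best $\ell_1$ certificate on a finite data set with the value of a linear program.

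## I. Introduction

A classifier with a large margin and a small Lipschitz constant cannot be fooled by a small perturbation. This gives a robustness guarantee that requires no search for attacks [1]. The Lipschitz constant is usually replaced by the product of the operator norms of the weight matrices, which can be controlled during training in the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm [2]. One then has to ask how much robustness this replacement gives up.

Anil, Lucas and Grosse [3] showed that sorting networks give up nothing when the hidden layers are measured in $\ell_\infty$. Neumayer et al. [4] noted that this argument does not extend to other norms, and identified approximation under $p$-norm constraints as an open problem. The case $p=2$ has since been settled positively [5], [6]. For $p\notin\{2,\infty\}$, to our knowledge, it was not known whether the loss is even bounded in a fixed dimension. We show that it is, and we determine its order for $p=1$.

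### A. Methodology and contribution

Our upper bound simulates reflections of Euclidean space with doubly stochastic layers. Our lower bound follows a submodular potential through the network. The contributions are as follows.

- For every $1\le p<\infty$, MaxMin networks whose product of $\ell_p$ norms is at most $d^{|1/p-1/2|}$ approximate every real function that is 1-Lipschitz in $\ell_p$ (Theorem III.1).
- For $p=1$ the optimal factor lies between $\sqrt d/12$ and $\sqrt d$. The obstruction appears in binary classification, and it limits certified accuracy to nearly that of a constant classifier (Theorem III.2 and Corollary III.1).
- On every finite set, submodular potentials give the optimal $\ell_1$ certificate exactly (Theorem III.3).

### B. Related work

Huster et al. [7], Neumayer et al. [4] and Zhang et al. [8] prove limitations of coordinatewise activations under $\ell_\infty$ constraints. Deep sorting networks escape these limitations [3]. For $p>1$, [4] also shows that ReLU networks cannot represent certain functions exactly. Our lower bound applies to sorting and to approximation.

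The closest positive results concern the spectral norm. They are due to Goujon [5] for ReLU networks, and to Murari, Furuya and Schönlieb [6] for several architectures including MaxMin. At $p=2$, Theorem III.1 reduces to the scalar case of [6]. We need a particular form of that case, Lemma III.1, and prove it directly. The transfer to other norms uses two-point symmetrization on the sphere [9].

The lower bound borrows from circuit complexity. Submodular complexity measures were studied by Razborov [10]. Separating majority from parities through low-degree polynomials over $\mathbb F_2$ goes back to Razborov [11] and Smolensky [12]. The proof of Theorem III.3 adapts the catalyst argument of Robere and Zuiddam [13] for amortized comparator circuits.

## II. Certification in the presence of an adversary

A *network* is a map $h:\mathbb R^d\to\mathbb R$ together with a representation
$$h=A_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ A_1,\qquad A_l(z)=W_lz+b_l .$$
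Each activation $\sigma_l$ partitions the coordinates into groups. It applies an arbitrary 1-Lipschitz function to each group of size one, and it sorts each larger group in decreasing order. This covers ReLU, absolute value, 1-Lipschitz splines and GroupSort. In a *MaxMin network* all groups are pairs. Depth and width are unrestricted.

### A. Layerwise certificates and their price

Let $\|W\|_p$ be the $\ell_p\to\ell_p$ operator norm, and define
$$B_p(h)=\prod_{l=1}^L\|W_l\|_p .$$
The activations are nonexpansive in every $\ell_p$, so $h$ is $B_p(h)$-Lipschitz. An example $(x,y)$ with $y\in\{-1,1\}$ is *certified at radius* $\rho$ if $y\,h(x)>\rho B_p(h)$.

**Definition II.1.** *Price of certification.* Let $\kappa_p(d)$ be the infimum of all $\kappa$ with the following property. For every compact $X\subset\mathbb R^d$, every $f:X\to\mathbb R$ that is 1-Lipschitz in $\ell_p$, and every $\epsilon>0$, some network satisfies $B_p(h)\le\kappa$ and $\sup_X|h-f|\le\epsilon$.

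Clearly $\kappa_p(d)\ge1$. If two compact classes are $2\rho$ apart, the function equal to $\rho$ on one and $-\rho$ on the other is 1-Lipschitz. Hence every radius below $\rho/\kappa_p(d)$ can be certified.

Computing $\|W\|_p$ is NP-hard for rational $p\in(1,2)$ [14]. For $1\le p\le2$ we therefore also consider the Riesz–Thorin bound
$$\bar B_p(h)=B_1(h)^{2/p-1}B_2(h)^{2-2/p}\ \ge\ B_p(h),$$
and denote its price by $\bar\kappa_p(d)$. Note that $\bar B_1=B_1$.

### B. Proposed approach: folds and cuts

A *fold* of $\mathbb R^N$ fixes a closed half-space and reflects the opposite half-space onto it. Every fold is conjugate, by a Euclidean isometry, to
$$M(z)=(\max(z_1,z_2),\ \min(z_1,z_2),\ z_3,\dots,z_N).$$
We build the target function from folds, and then represent the folds by layers that are nonexpansive in all $\ell_p$ norms at once.

For lower bounds, let $V$ be a finite set. A *connectivity function* is a map $F:2^V\to\mathbb R$ such that $F(\emptyset)=0$, $F(A)=F(A^c)$, and
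$$F(A\cup A')+F(A\cap A')\le F(A)+F(A').$$
Taking $A'=A^c$ shows that $F\ge0$. We assign to a neuron $u:V\to\mathbb R$ the potential
$$\widehat F(u)=\int_{\mathbb R}F(\{u>t\})\,dt. \tag{1}$$
We then look for an $F$ that is small on the input coordinates and large on the labels.

## III. Main results

### A. Bounds on the price of certification

#### 1) Upper bound

**Lemma III.1.** Let $x^1,\dots,x^n\in\mathbb R^d$ be distinct, let $f_1,\dots,f_n\in\mathbb R$ satisfy $|f_i-f_j|\le\|x^i-x^j\|_2$, and let $N=d+n+1$. For every $\epsilon>0$ there is a finite composition $\Phi$ of folds and isometries of $\mathbb R^N$ such that $\|\Phi(x^i,0)-f_ie_1\|_2\le\epsilon$ for all $i$.

*Proof:* Small folds turn the points into the vertices of a simplex, whose edges can then be shortened one at a time. See Appendix II-A. ∎

**Theorem III.1.** *Approximation in every norm.* Let $1\le p<\infty$, let $X\subset\mathbb R^d$ be compact, and let $f:X\to\mathbb R$ be 1-Lipschitz in $\ell_2$. For every $\epsilon>0$ there is a MaxMin network with
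$$\sup_X|h-f|\le\epsilon,\qquad B_p(h)\le\max(1,d^{1/2-1/p}).$$
For $p=1$ the network also satisfies $B_2(h)\le\sqrt{\pi/2}$. Consequently, for every $1\le p<\infty$,
$$\kappa_p(d)\le d^{|1/p-1/2|}.$$

*Proof:* We encode a vector by its inner products with many directions. Rotations then act as doubly stochastic matrices, and a fold acts as a MaxMin layer. See Appendix II-B. ∎

**Remark III.1.** *Dependence on the data.* The bound is independent of the accuracy, the diameter of $X$ and the number of data points. The size of the network depends on all of them, and we make no claim of efficiency.

#### 2) Lower bound

Write $x_k$ for the $k$-th coordinate function.

**Lemma III.2.** For every finite $V\subset\mathbb R^d$, every connectivity function $F$ on $V$ and every network $h$,
$$\widehat F(h)\le B_1(h)\sum_{k=1}^d\widehat F(x_k).$$

*Proof:* Activations do not increase the total potential of a layer, and a matrix $W$ multiplies it by at most $\|W\|_1$. See Appendix II-C. ∎

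**Theorem III.2.** *Separated classes that cannot be certified.* For every $d\ge36$ there is a distribution on $\{0,1\}^d\times\{-1,1\}$ with equally likely labels and the following properties.

1. Points with opposite labels differ in more than $d/4$ coordinates.
2. For every network $h$, every $p\in[1,2]$ and every $\rho>0$,
$$\mathbb P\big(y\,h(x)>\rho\,\bar B_p(h)\big)\le\frac12+\frac{3\sqrt d}{4\rho}.$$
3. For every network $h$, $\ \mathbb E[y\,h(x)]\le\frac32\sqrt d\,B_1(h)$.

*Proof:* The input encodes a random message by a linear code, and the label is the majority of the message bits. We apply Lemma III.2 to the connectivity function of a Reed–Muller code. See Appendix II-D. ∎

**Corollary III.1.** *Tight price.* For every $d\ge1$,
$$\frac{\sqrt d}{12}\le\kappa_1(d)\le\sqrt d .$$
More generally, for $1\le p\le2$,
$$\tfrac1{12}\,d^{1/p-1/2}\le\bar\kappa_p(d)\le\sqrt{\pi/2}\;d^{1/p-1/2}.$$

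*Proof:* See Appendix II-E. ∎

**Remark III.2.** *Choice of the hidden norm.* If the first layer is measured in $\ell_1\to\ell_\infty$ and the others in $\ell_\infty$, then $\ell_1$ robustness can be certified without loss [3]. The factor $\sqrt d$ is thus the cost of keeping the $\ell_1$ norm in the hidden layers. Neither more data nor a larger network removes it.

**Remark III.3.** *Wasserstein critics.* The two class-conditional distributions in Theorem III.2 are more than $d/4$ apart in Wasserstein distance with $\ell_1$ cost. By part 3, critics with $B_1\le1$ report a distance of at most $3\sqrt d$.

### B. Certificate computation

Lemma III.2 describes the only obstruction to a small $\ell_1$ certificate.

**Theorem III.3.** *Linear programming formulation.* For every finite $V\subset\mathbb R^d$ and every $f:V\to\mathbb R$,
$$\inf_{h=f\text{ on }V}B_1(h)=\max\Big\{\widehat F(f):\ F\text{ is a connectivity function on }V,\ \sum_{k=1}^d\widehat F(x_k)\le1\Big\}.$$

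*Proof:* A solution of the dual program is a list of MaxMin operations. They can be carried out in small increments once every cut is available with a small weight. See Appendix II-F. ∎

The right-hand side is a linear program with one variable for each cut of $V$. It thus reduces an optimization over unbounded architectures to a finite problem, although one of exponential size.

## IV. Numerical illustration

The table evaluates our bounds for the distribution of Theorem III.2 and $p=1$. No experiments are involved. The second row follows from Theorem III.1, because the classes are more than $\sqrt d/2$ apart in $\ell_2$.

| | $d=10^4$ | $d=10^6$ |
|---|---|---|
| Radius $d/8$, at which nearest neighbor makes no error | 1,250 | 125,000 |
| Radius $\sqrt d/4$, certifiable on all points | 25 | 250 |
| Upper bound $3\sqrt d/2$ on the radius certifiable on all points | 150 | 1,500 |
| Upper bound on certified accuracy at radius $d/8$ | 56% | 50.6% |

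## V. Conclusion

The price of layerwise $\ell_p$ certification is at most $d^{|1/p-1/2|}$. It is $\Theta(\sqrt d)$ for $p=1$, so its order is now known for each of $p=1,2,\infty$. For $1<p<2$ our matching lower bound concerns the interpolated certificate only. The order of $\kappa_p(d)$ with exact operator norms remains open for $p\notin\{1,2,\infty\}$, as does the effect of multivariate activations other than sorting.

## Appendix I. Definitions and theorems

We use the following standard facts.

**Lovász extension** [15]. If $F$ is submodular and $F(\emptyset)=F(V)=0$, then (1) is its Lovász extension, which is convex and positively homogeneous. For a connectivity function, $\widehat F$ is also even and vanishes on constants. It is therefore a seminorm that is unchanged by adding constants, and $\widehat F(\mathbf 1_A)=F(A)$.

**Distance geometry.** An array $(D_{ij})_{1\le i<j\le n}$, extended symmetrically with $D_{ii}=0$, lists the squared distances of $n$ affinely independent points if and only if the matrix $\big((D_{in}+D_{jn}-D_{ij})/2\big)_{i,j<n}$ is positive definite. Such arrays form an open convex set $\mathcal D$, and each is realized in $\mathbb R^{n-1}$. Two finite configurations in $\mathbb R^N$ with the same distances differ by an isometry of $\mathbb R^N$.

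**Doubly stochastic matrices.** Such a matrix is an average of permutation matrices, so its norm is at most one in every $\ell_p$.

**Farkas' lemma.** If $\langle F,v\rangle\ge0$ for every $F$ satisfying $\langle F,g_j\rangle\ge0$ for $j=1,\dots,J$, then $v$ is a nonnegative combination of $g_1,\dots,g_J$.

## Appendix II. Proofs of main results

### A. Proof of Lemma III.1

*Step 1: making the points affinely independent.* Let $z^1,\dots,z^n\in\mathbb R^N$ be distinct, with affine hull $E$ of dimension $k<n-1$. Choose a unit vector $a$ parallel to $E$ such that the numbers $\langle a,z^i\rangle$ are distinct.

The vectors $\big((\langle a,z^i\rangle-t)_+\big)_{i\le n}$, $t\in\mathbb R$, span $\mathbb R^n$. The restrictions of affine functions to the points span only $k+1<n$ dimensions. So for some $\ell(z)=\langle a,z\rangle-t$, the values $\ell(z^i)_+$ are not those of an affine function.

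Let $w$ be a unit vector orthogonal to $E$, so that $\langle w,z\rangle=c$ on $E$ for a constant $c$. For small $\varphi>0$, the affine function
$$\psi(z)=\ell(z)\sin\varphi-(\langle w,z\rangle-c)\cos\varphi$$
has unit gradient $\nu=a\sin\varphi-w\cos\varphi$. The fold $z\mapsto z-2\psi(z)_+\nu$ sends $z^i$ to
$$\tilde z^i=z^i-2\sin\varphi\;\ell(z^i)_+\,\nu .$$
We have $\langle w,\tilde z^i\rangle-c=\sin(2\varphi)\,\ell(z^i)_+$. Hence $\ell(z^i)_+$, and then also $z^i$, is an affine function of $\tilde z^i$. The new points are therefore distinct, and their affine hull has larger dimension.

The displacement tends to zero with $\varphi$. Starting from $(x^i,0)$, at most $n$ such folds give an affinely independent configuration arbitrarily close to the original one. Let $D^0\in\mathcal D$ be its array.

*Step 2: a decreasing path.* For $\eta\in(0,1)$ and $\tau>0$, the points
$$w^i=(1-\eta)f_ie_1+\tau e_{i+1}$$
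are affinely independent, with array $D^1_{ij}=(1-\eta)^2(f_i-f_j)^2+2\tau^2$ for $i<j$. Fix $\eta$ with $\eta\max_i|f_i|\le\epsilon/2$. Since $(1-\eta)|f_i-f_j|<\|x^i-x^j\|_2$, we can take $\tau\le\epsilon/2$ and the displacement in Step 1 so small that $D^1_{ij}<D^0_{ij}$ for all $i<j$.

The segment from $D^0$ to $D^1$ is a compact subset of the open set $\mathcal D$. Divide it into pieces so short that the coordinate box spanned by each piece lies in $\mathcal D$. Changing one coordinate at a time gives a finite sequence in $\mathcal D$, from $D^0$ to $D^1$, in which each step decreases a single entry.

*Step 3: one fold for each step.* Let $z$ realize an array of this sequence. Let $\tilde z$ realize the next one, in which entry $ij$ is smaller. After applying an isometry to $\tilde z$, we may assume $\tilde z^k=z^k$ for all $k\ne i$.

The perpendicular bisector of $z^i$ and $\tilde z^i$ contains every $z^k$ with $k\ne i,j$, and $z^j$ lies on the side of $\tilde z^i$. The fold onto that side sends $z^i$ to $\tilde z^i$ and fixes the other points.

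After the last step, an isometry sends the configuration to $(w^i)$, and $\|w^i-f_ie_1\|_2\le\epsilon$. ∎

### B. Proof of Theorem III.1

Fix $\epsilon_0>0$ and a finite Euclidean $\epsilon_0$-net $x^1,\dots,x^n\in X$. Apply Lemma III.1 with $f_i=f(x^i)$ and accuracy $\epsilon_0$. Write
$$\Phi=R_T\circ M\circ\cdots\circ R_1\circ M\circ R_0,\qquad R_l(z)=O_lz+b_l,$$
with $O_l$ orthogonal. We may assume $T\ge1$, by adding a fold that fixes all the points.

*Step 1: the encoding.* Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^N$, and let $\gamma_p=(\int|\theta_1|^p\,d\omega)^{1/p}$.

For any $\delta>0$, the hemisphere $\{\theta_1>\theta_2\}$ has a finite partition into cells of equal measure and diameter at most $\delta$. Indeed, in spherical coordinates about its pole the angles are independent, with densities that are positive in the interior of their ranges. It suffices to cut each range into many intervals of equal probability.

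Call these cells $C_1,C_3,\dots,C_{K-1}$, and let $C_{2j}$ be the image of $C_{2j-1}$ under the exchange of the first two coordinates. Let $\Theta$ be the $K\times N$ matrix whose $i$-th row is the barycenter $\theta^i$ of $C_i$. Each $\theta^i$ is within $\delta$ of every point of $C_i$.

Jensen's inequality with rotation invariance, and the triangle inequality in $L_p(\omega)$, give respectively
$$\|\Theta z\|_p\le K^{1/p}\gamma_p\|z\|_2,\qquad \|\Theta e_1\|_p\ge K^{1/p}(\gamma_p-\delta). \tag{2}$$

*Step 2: folds.* If $a\ge b$, the larger of $az_1+bz_2$ and $bz_1+az_2$ is $a\max(z_1,z_2)+b\min(z_1,z_2)$. The smaller is $b\max(z_1,z_2)+a\min(z_1,z_2)$. Applying this to rows $2j-1$ and $2j$, whose remaining entries agree, yields
$$\operatorname{MaxMin}(\Theta z)=\Theta M(z). \tag{3}$$

*Step 3: rotations.* For an orthogonal $O$, the matrix $P_{ij}=K\,\omega(C_i\cap OC_j)$ is doubly stochastic. If $P_{ij}>0$ then $\|\theta^i-O\theta^j\|_2\le2\delta$. Since $(P\Theta z)_i=\sum_jP_{ij}\langle O\theta^j,Oz\rangle$, we get
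$$\|P\Theta z-\Theta Oz\|_\infty\le2\delta\|z\|_2. \tag{4}$$
Let $P_l$ be the matrix associated with $O_l$.

*Step 4: the network.* Let $1/p+1/q=1$. Choose $\lambda\in\mathbb R^K$ attaining equality in Hölder's inequality with $\Theta e_1$, normalized so that
$$\|\lambda\|_q=\frac1{K^{1/p}\gamma_p},\qquad \alpha:=\langle\lambda,\Theta e_1\rangle=\frac{\|\Theta e_1\|_p}{K^{1/p}\gamma_p}.$$
By (2), $1-\delta/\gamma_p\le\alpha\le1$. Define
$$v^0=\Theta R_0(x,0),\qquad v^l=P_l\operatorname{MaxMin}(v^{l-1})+\Theta b_l,\qquad h(x)=\langle\lambda,v^T\rangle .$$
By (2), the first matrix has $\ell_p$ norm at most $K^{1/p}\gamma_p\max(1,d^{1/2-1/p})$. The intermediate matrices have norm at most one. The last matrix, $\lambda^\top P_T$, has norm at most $\|\lambda\|_q$. This proves the bound on $B_p(h)$.

For $p=1$ we also have $\|\lambda\|_2\le1/(\sqrt K\gamma_1)$, so (2) with exponent 2 gives $B_2(h)\le\gamma_2/\gamma_1$. Here $\gamma_2=N^{-1/2}$. For a standard Gaussian vector $g$ in $\mathbb R^N$, $\gamma_1=\mathbb E|g_1|/\mathbb E\|g\|_2\ge\sqrt{2/(\pi N)}$. Thus $B_2(h)\le\sqrt{\pi/2}$.

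*Step 5: accuracy.* Let $R$ bound the Euclidean norms of all intermediate images of the net points under $\Phi$. MaxMin and the $P_l$ are nonexpansive in $\ell_\infty$. By (3), (4) and induction, on input $x^i$,
$$\|v^T-\Theta\Phi(x^i,0)\|_\infty\le2T\delta R .$$
Together with (2), this gives
$$|h(x^i)-\alpha f_i|\le\epsilon_0+2T\delta R/\gamma_p .$$
The numbers $T,R,\gamma_p$ do not depend on $\delta$. For small $\delta$ we therefore have $|h(x^i)-f_i|\le2\epsilon_0$ for all $i$. The bound on $B_p(h)$ makes $h$ $\sqrt d$-Lipschitz in $\ell_2$. Hence $\sup_X|h-f|\le(3+\sqrt d)\epsilon_0$, which is at most $\epsilon$ for small $\epsilon_0$.

Finally, a function that is 1-Lipschitz in $\ell_p$ is $\max(1,d^{1/p-1/2})$-Lipschitz in $\ell_2$. Rescaling the last layer gives $\kappa_p(d)\le d^{|1/p-1/2|}$. ∎

### C. Proof of Lemma III.2

Regard the neurons of a layer as functions $u_j$ on $V$, and consider $\sum_j\widehat F(u_j)$.

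*Affine maps.* Since $\widehat F$ is a seminorm that vanishes on constants,
$$\sum_i\widehat F\Big(\sum_jW_{ij}u_j+b_i\Big)\le\sum_j\sum_i|W_{ij}|\,\widehat F(u_j)\le\|W\|_1\sum_j\widehat F(u_j).$$

*Coordinatewise activations.* Let $u$ take the values $t_0<\dots<t_s$, and let $\phi$ be 1-Lipschitz. Then
$$\phi(u)=\phi(t_0)+\sum_{j=1}^s\big(\phi(t_j)-\phi(t_{j-1})\big)\mathbf 1_{\{u\ge t_j\}} .$$
Therefore $\widehat F(\phi(u))\le\sum_j(t_j-t_{j-1})F(\{u\ge t_j\})=\widehat F(u)$.

*Sorting.* The superlevel sets of $\max(u,v)$ and $\min(u,v)$ are the unions and intersections of those of $u$ and $v$. Integrating the submodular inequality gives
$$\widehat F(\max(u,v))+\widehat F(\min(u,v))\le\widehat F(u)+\widehat F(v).$$
A group of any size is sorted by a fixed sequence of such pairwise operations.

The lemma follows by induction over the layers. ∎

### D. Proof of Theorem III.2

*Step 1: the distribution.* Let $m=2s+1$ be the largest odd integer not exceeding $d/6$. Since $d\ge36$, we have $m\ge d/6-2\ge d/9$.

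Let $G$ be a uniformly random $d\times m$ matrix over $\mathbb F_2$. For each $z\neq0$ the vector $Gz$ is uniform. By Hoeffding's inequality, it has weight at most $d/4$ with probability at most $e^{-d/8}$. Since $2^me^{-d/8}<1$, we can fix $G$ so that $Gz$ has weight above $d/4$ for all $z\ne0$.

Draw $z$ uniformly from $\mathbb F_2^m$ and set $x=Gz$, viewed in $\{0,1\}^d$. Set $y=1$ if $z$ has more than $s$ ones, and $y=-1$ otherwise. The labels are equally likely, and part 1 holds. We identify the support $V$ of $x$ with $\mathbb F_2^m$ and denote the two classes by $V_+$ and $V_-$.

*Step 2: the connectivity function.* Let $\mathcal P$ be the space of polynomial functions $\mathbb F_2^m\to\mathbb F_2$ of degree at most $s$. It has dimension $\sum_{j\le s}\binom mj=2^{m-1}$, and it is invariant under invertible affine changes of variables.

Let $r(A)$ be the dimension of the restriction of $\mathcal P$ to $A$. This is the rank of the evaluation functionals at the points of $A$, so $r$ is submodular. Hence
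$$F(A)=2^{-m}\big(r(A)+r(A^c)-2^{m-1}\big)$$
is a connectivity function.

*Step 3: the inputs have small potential.* Each $x_k$ is either zero or the indicator of an affine hyperplane $A$. After a change of variables, $A=\{z_m=1\}$. On both $A$ and $A^c$, the space $\mathcal P$ restricts to the polynomials of degree at most $s$ in $2s$ variables. So
$$r(A)=r(A^c)=\tfrac12\Big(4^s+\binom{2s}s\Big),\qquad F(A)=\frac12\binom{2s}s4^{-s}.$$
Moreover,
$$\Big(\binom{2s}s4^{-s}\Big)^2=\prod_{j=1}^s\Big(\frac{2j-1}{2j}\Big)^2\le\prod_{j=1}^s\frac{2j-1}{2j+1}=\frac1m .$$
Thus $\widehat F(x_k)\le1/(2\sqrt m)$, and Lemma III.2 gives
$$\widehat F(h)\le\frac d{2\sqrt m}B_1(h)\le\frac32\sqrt d\,B_1(h). \tag{5}$$

*Step 4: sets correlated with the label have large potential.* The monomial $\prod_{i\in S}z_i$ equals one at $\mathbf 1_{S'}$ exactly when $S\subseteq S'$. Order the sets of size at most $s$ by size. The resulting evaluation matrix is triangular with unit diagonal, so the evaluation functionals at the points of $V_-$ are linearly independent. The same holds for $V_+$, which is the translate of $V_-$ by the all-ones vector.

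Hence $r(A)\ge|A\cap V_+|$ and $r(A^c)\ge|A^c\cap V_-|=2^{m-1}-|A\cap V_-|$. It follows that
$$F(A)\ge2^{-m}\big(|A\cap V_+|-|A\cap V_-|\big)=\mathbb E[y\,\mathbf 1_A]. \tag{6}$$
Since $\mathbb E y=0$, we have $\mathbb E[y\,h]=\int\mathbb E[y\,\mathbf 1_{\{h>t\}}]\,dt\le\widehat F(h)$. With (5), this proves part 3.

*Step 5: margins.* Suppose that $\mathbb P(y\,h>\tau)=\frac12+\gamma$, with $\tau\ge0$ and $\gamma>0$. For $|t|\le\tau$, the rule that predicts $+1$ on $\{h>t\}$ has accuracy at least $\frac12+\gamma$. Equivalently, $\mathbb E[y\,\mathbf 1_{\{h>t\}}]\ge\gamma$. By (6) and $F\ge0$, we get $\widehat F(h)\ge2\tau\gamma$. By (5),
$$B_1(h)\ge\frac{4\gamma\tau}{3\sqrt d}.$$

Since $\gamma>0$, each class contains a point with margin above $\tau$. In particular $h$ is not constant, so $\bar B_p(h)>0$. These two points are at Euclidean distance at most $\sqrt d$, so $B_2(h)\ge2\tau/\sqrt d\ge4\gamma\tau/(3\sqrt d)$. As $\bar B_p$ is a weighted geometric mean of $B_1$ and $B_2$,
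$$\bar B_p(h)\ge\frac{4\gamma\tau}{3\sqrt d}. \tag{7}$$
Taking $\tau=\rho\bar B_p(h)$ gives $\gamma\le3\sqrt d/(4\rho)$, which is part 2. ∎

### E. Proof of Corollary III.1

The upper bound on $\kappa_1$ is in Theorem III.1. The network given there for $p=1$ has $B_1\le1$ and $B_2\le\sqrt{\pi/2}$, so $\bar B_p\le\sqrt{\pi/2}$ for all $p\in[1,2]$. Rescaling its last layer by $d^{1/p-1/2}$ gives the upper bound on $\bar\kappa_p$.

The lower bounds are trivial for $d<36$, because the price is at least one. For $d\ge36$, the function $f=\frac12(d/4)^{1/p}\,y$ is 1-Lipschitz in $\ell_p$ on the set $V$ above. If $|h-f|\le\epsilon$ on $V$ and $\epsilon$ is small, then (7) applies with $\gamma=\frac12$ and $\tau=\frac12(d/4)^{1/p}-2\epsilon$. Letting $\epsilon\to0$ gives
$$\bar\kappa_p(d)\ge\frac{(d/4)^{1/p}}{3\sqrt d}\ge\frac{d^{1/p-1/2}}{12}.$$
Finally, $\bar\kappa_1=\kappa_1$. ∎

### F. Proof of Theorem III.3

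Assume $|V|\ge2$, since otherwise both sides are zero. Let $\mathcal C$ be the set of cuts $\{A,A^c\}$ with $A\ne\emptyset,V$. Write $e_A=e_{A^c}$ for the corresponding basis vector of $\mathbb R^{\mathcal C}$, and set $e_\emptyset=e_V=0$. Define
$$\mu(u)=\int e_{\{u>t\}}\,dt,\qquad \mu_0=\sum_k\mu(x_k),\qquad g_{A,A'}=e_A+e_{A'}-e_{A\cup A'}-e_{A\cap A'} .$$
The connectivity functions are exactly the vectors $F\in\mathbb R^{\mathcal C}$ with $\langle F,g_{A,A'}\rangle\ge0$ for all $A,A'$. Also $\widehat F(u)=\langle F,\mu(u)\rangle$.

Consider networks with several outputs whose activations are MaxMin pairs and identities. Say that $\mu\in\mathbb R_+^{\mathcal C}$ has *cost at most* $B$ if such a network outputs $\mu_A\mathbf 1_A$ on $V$ for each cut, with $\|W_1\|_1\le B$ and $\|W_l\|_1\le1$ for $l>1$. The side chosen for each cut is immaterial, since $\mathbf 1_{A^c}=1-\mathbf 1_A$.

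The following affine operations have $\ell_1$ norm at most one: dividing a neuron into parts with nonnegative weights summing to one, adding disjoint groups of neurons with signs, and creating constant neurons. We use four facts.

(a) *Cost is positively homogeneous and subadditive.* For the first claim, scale the first matrix and all biases. For the second, pad two networks to equal depth, run them in parallel, and add their outputs.

(b) *Each $e_A$ has finite cost.* Choose $a$ with $\langle a,x\rangle$ injective on $V$. Every function on $V$ is a linear combination of a constant and finitely many functions $\max(\langle a,x\rangle,t)$. The scale of the coefficients can be moved into the first layer.

(c) *The vector $\mu_0$ has cost at most one.* Let a neuron $u$ take the values $t_0<\dots<t_s$. Applying MaxMin to $u$ and the constant $t_1$ gives $\max(u,t_1)$ and $t_0+(t_1-t_0)\mathbf 1_{\{u\ge t_1\}}$. Repeat with the first output and $t_2$, and so on. Do this for every $x_k$, and add the neurons that represent the same cut.

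(d) *If $t\ge0$ and $\mu\ge t(e_A+e_{A'})$, then $\mu-t\,g_{A,A'}$ costs no more than $\mu$.* Split off $t\mathbf 1_A$ and $t\mathbf 1_{A'}$, and apply MaxMin to them. Add the results, $t\mathbf 1_{A\cup A'}$ and $t\mathbf 1_{A\cap A'}$, to the neurons of their cuts.

Let $\beta$ be the value of the linear program. By the construction in (b), some network equals $f$ on $V$. Lemma III.2 then shows that $\beta$ is finite, hence attained, and that the infimum is at least $\beta$.

For the converse, homogeneity and the finiteness of $\beta$ give $\langle F,\beta\mu_0-\mu(f)\rangle\ge0$ for every connectivity function $F$. By Farkas' lemma,
$$\beta\mu_0-\mu(f)=\sum_{A,A'}c_{A,A'}\,g_{A,A'},\qquad c_{A,A'}\ge0 .$$
Let $C=\sum c_{A,A'}$ and fix $\eta>0$. By (a)–(c), the vector $\beta\mu_0+\eta\mathbf 1$ has cost at most $\beta+C'\eta$, where $C'$ depends only on $V$.

Starting from this vector, perform $T$ rounds. In each round, apply (d) to every pair $(A,A')$ with $t=c_{A,A'}/T$. At the start of a round, the state is $\eta\mathbf 1$ plus a convex combination of $\beta\mu_0$ and $\mu(f)$, so all its entries are at least $\eta$. During a round, at most $2C/T$ is withdrawn from any entry. Every application of (d) is therefore valid when $T\ge2C/\eta$.

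The final state is $\mu(f)+\eta\mathbf 1$. The nontrivial superlevel sets of $f$ define distinct cuts. So $f$ is a constant plus a combination of the final neurons with coefficients in $[-1,1]$, and this last layer has norm at most one. We obtain a network equal to $f$ on $V$ with $B_1\le\beta+C'\eta$. Letting $\eta\to0$ completes the proof. ∎
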